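# Doubly Exponential Bounds for Natural Formulations of the Two L-Hop-Constrained Paths Problem

Claude

*Autonomous unpublished manuscript*

The two $L$-hop-constrained paths problem asks for a cheapest subgraph in which two given nodes are joined by two node- or edge-disjoint paths of at most $L$ edges. For $L=4$, Huygens and Mahjoub formulated it in the design variables, using inequalities defined by partitions of the nodes into at most 11 classes. We study how far this approach extends on simple graphs. For every $L$, partitions into $2^{2^{O(L)}}$ classes suffice. However, $2^{2^{\Omega(\sqrt L)}}$ classes are necessary, whatever coefficients are used. For any fixed number $k\ge3$ of paths, the number of classes needed is $2^{2^{\Theta(L)}}$. We also show that, on the complete graph with $n$ nodes, every formulation in the design variables has $2^{\Omega(n^2/\log n)}$ inequalities for two paths and a suitable $L=O(\log^2 n)$. For fixed $k\geq 3$ and a suitable $L=O(\log n)$, the minimum number of inequalities is $2^{\Theta(n^2)}$. All results hold for both the node and the edge version.

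**Keywords:** survivable network; disjoint paths; hop-constraint; integer programming formulation; partition inequality; lower bound

## 1. INTRODUCTION

A telecommunication network is commonly protected against failures by reserving disjoint routes for each demand. Since every link adds delay, the number of links on each route is limited as well. Cutting plane methods for designing such networks often use one variable per link. They then need families of inequalities that exclude every infeasible network. These families are usually found by dividing the nodes into a few classes and assigning a coefficient to each pair of classes. In this article, we ask how many classes this requires.

Let $G=(N,E)$ be the complete simple graph on $n$ nodes, let $s,t\in N$, and let $k,L\ge2$. An *$L$-st-path* is a path from $s$ to $t$ with at most $L$ edges. A set $F\subseteq E$ is *feasible* if it contains $k$ disjoint $L$-st-paths. In the *edge version*, the paths may not share an edge. In the *node version*, they may not share an inner node either. For $k=2$, finding a feasible set of minimum cost is the *Two $L$-Hop-constrained Paths Problem* (THPP). Other simple graphs are handled by fixing variables at zero.

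A *natural formulation* is a finite system of linear inequalities whose solutions in $\{0,1\}^E$ are exactly the incidence vectors of the feasible sets. The *width* of an inequality $ax\ge b$ is the least $p$ for which there is a partition $V_1,\dots,V_p$ of $N$ such that $a(e)$ depends only on the classes containing the ends of $e$. The coefficients may be any real numbers. For either version, we consider two quantities:

* $w_k(L)$, the least $p$ such that, for every $n$, there is a natural formulation whose inequalities all have width at most $p$;
* $r_k(n,L)$, the least number of inequalities in a natural formulation, with no restriction on their width.

In [6], Dahl introduces the path-cut inequalities for a single hop-constrained path. They have width at most $L+2$. In [10], Huygens et al. show that cut and path-cut inequalities formulate the edge THPP for $L=2,3$. Bendali et al. [2] treat $k$ edge-disjoint paths for $L=3$, and Diarrassouba et al. [7] study the node version with several demands.

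In [9], Huygens and Mahjoub settle the case $L=4$. For the edge version they add a second layer of classes to the partition. Their theorems give $w_2(4)\le7$ in the node version and $w_2(4)\le11$ in the edge version. They extend the two-layered inequalities to every $L$, with width $O(L)$, and observe that these do not suffice for $L=5$. They then suggest looking for a unified framework covering all $L$. Botton et al. [3] give a compact formulation of the edge version with additional variables, for all $k$ and $L$, and recover the inequalities known for $L\le4$ as Benders cuts.

We show that the approach of [9] can be completed for each $L$, but only with very large partitions. In both versions,

$$2^{2^{\Omega(\sqrt L)}}\le w_2(L)\le 2^{2^{O(L)}},\qquad w_k(L)=2^{2^{\Theta(L)}}\quad\text{for fixed }k\ge3. \tag{1}$$

In particular, if each layer has $O(L)$ classes, then the two layers of [9] must be replaced by $2^{2^{\Omega(\sqrt L)}}$ layers. We know of no earlier superlinear lower bound on $w_2(L)$.

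The quantity $r_k(n,L)$ is the *index*, in the sense of Jeroslow [11], of the set of feasible vectors. In [12], Kaibel and Weltge develop the hiding set method and show that the smallest natural formulations for tours, spanning trees, and connected subgraphs have $2^{\Theta(n)}$ inequalities. We use their method to show that hop constraints cost much more. For large $n$ and fixed $k\ge3$,

$$\begin{aligned} r_2(n,L)&=2^{\Omega(n^2/\log n)} &&\text{if } 121\log^2n\le L\le n/8,\\ r_k(n,L)&=2^{\Theta(n^2)} &&\text{if } 16\log n\le L\le n/(4k).\end{aligned} \tag{2}$$

The second bound matches, up to a constant in the exponent, the formulation that excludes the infeasible sets one at a time.

Our constructions borrow devices from complexity theory. Letting a short path choose between branches, and thereby block a second path, is familiar from hardness proofs such as that of Eilam-Tzoreff [8]. Pairing terminals through access paths of unequal lengths is an idea of Li et al. [13]. The closest construction is that of Cai and Ye [4]. To rule out polynomial kernels, they recursively steer a short and a long path into one of many instances. Section 3 uses the same recursive pattern and two length scales. The additional difficulty here is that the leaves of the recursion are joined to one another by arbitrary extra nodes. The long path must therefore be confined to a single leaf from each of its two ends.

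We write $x^F$ for the incidence vector of $F$, and $x(T)$ for $\sum_{e\in T}x(e)$. An inequality is *valid* if $x^F$ satisfies it for every feasible $F$. The set of edges with one end in $V$ and the other in $W$ is $[V,W]$, where $V=W$ is allowed. Paths have no repeated nodes, and logarithms are to base 2.

Section 2 gives a formulation of bounded width for all $k$ and $L$. Section 3 proves the lower bounds for two paths, and Section 4 sharpens them for three or more paths. Section 5 discusses what remains open.

## 2. FORMULATION OF BOUNDED WIDTH FOR EVERY $L$

A path-cut inequality classifies the nodes by their distance from $s$. We will classify them by their distances from several roots.

Let $Z\subseteq N$ contain $s$ and $t$, and let $J\subseteq[Z,Z]$. Give each $v\in N\setminus Z$ a *label* $(\lambda_z(v))_{z\in Z}\in\{1,\dots,L\}^Z$. Let $T$ consist of

* the edges of $[Z,Z]\setminus J$;
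* the edges $zv$ with $z\in Z$, $v\notin Z$, and $\lambda_z(v)\ge2$;
* the edges $uv$ with $u,v\notin Z$ and $|\lambda_z(u)-\lambda_z(v)|\ge2$ for some $z\in Z$.

Consider the inequality

$$x(T)\ge1. \tag{3}$$

It is valid exactly when $E\setminus T$ is infeasible, and we then call it a *multi-rooted path-cut inequality* with roots $Z$. Its width is at most $|Z|+L^{|Z|}$, as one sees by taking one class for each root and one for each label.

To bound the number of roots, we need a kernel lemma. For $k=2$, the existence of a bounded kernel is due to Calczyńska-Karłowicz [5], and exponential bounds are given in [1, 14]. We include a short proof of the form we need. Put

$$\kappa=2k^2L\,k^{kL},\qquad \zeta=2\kappa+2.$$

**Lemma 1.** *Let $\mathcal P$ be a finite family of nonempty sets of size at most $L$, with no $k$ pairwise disjoint members. There is a set $K$ with $|K|\le\kappa$ such that, for all $P_1,\dots,P_k\in\mathcal P$, not necessarily distinct, $P_i\cap P_j\cap K\ne\emptyset$ for some $i\ne j$.*

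**Proof.** The union of all members of $\mathcal P$ has the required intersection property. Let $K$ be a minimal set with this property. For each $e\in K$, there are then $P_1^e,\dots,P_k^e\in\mathcal P$ such that the sets $U_i^e=(P_i^e\cap K)\setminus\{e\}$ are pairwise disjoint. Their union $U^e$ has at most $kL$ elements.

Color the elements of $K$ independently and uniformly with colors $1,\dots,k$. Call $e$ *good* if, for each $i$, all elements of $U_i^e$ have color $i$. This has probability at least $k^{-kL}$. Hence we can fix a coloring with $g\ge|K|k^{-kL}$ good elements.

Join two good elements $e,f$ if $e\in U^f$ or $f\in U^e$. The resulting graph has at most $kLg$ edges. By Turán's bound, it has a stable set of size at least $g/(2kL+1)$.

If $k$ distinct elements $e_1,\dots,e_k$ formed a stable set, the sets $U_i^{e_i}\cup\{e_i\}$ would be pairwise disjoint. They contain the sets $P_i^{e_i}\cap K$, so this is impossible. Thus $g\le(k-1)(2kL+1)\le2k^2L$, and $|K|\le\kappa$. ■

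**Theorem 2.** *For all $k,L\ge2$ and both versions, the multi-rooted path-cut inequalities with at most $\zeta$ roots form a natural formulation. Consequently,*

$$w_k(L)\le\zeta+L^{\zeta}\qquad\text{and}\qquad r_k(n,L)\le(4L)^{\zeta n}.$$

**Proof.** Let $F$ be infeasible. We must find a valid inequality (3), with $|Z|\le\zeta$, that $x^F$ violates.

In the edge version, the *resources* of an $L$-st-path are its edges. In the node version they are its inner nodes, except that the path $(s,t)$ has the single resource $st$. In each version, paths are disjoint exactly when their resource sets are. Apply Lemma 1 to the resource sets of the $L$-st-paths of $F$, and let $K$ be the set obtained.

Let $Z$ consist of $s$, $t$, the nodes in $K$, and the ends of the edges in $K$. Then $|Z|\le\zeta$. Put $J=F\cap[Z,Z]$. For $z\in Z$ and $v\notin Z$, let $\lambda_z(v)$ be the length of a shortest $zv$-path of $F$ that meets $Z$ only in $z$. If there is no such path of length at most $L$, put $\lambda_z(v)=L$. These choices give $F\cap T=\emptyset$, so $x^F$ violates (3).

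**Claim.** For each $L$-st-path $P$ of $E\setminus T$, there is an $L$-st-path $\hat P$ of $F$ whose resources in $K$ are all resources of $P$.

**Proof.** Cut $P$ into segments at its nodes in $Z$. A segment with one edge belongs to $J$, and hence to $F$.

Any other segment has the form $(z,v_1,\dots,v_j,z')$, with $1\le j<L$ and $v_1,\dots,v_j\notin Z$. Since it avoids $T$, we have $\lambda_z(v_1)=1$, and therefore $\lambda_z(v_j)\le j<L$. We also have $\lambda_{z'}(v_j)=1$. Thus $F$ contains a $zz'$-path through $v_j$, of length at most $j+1$, whose inner nodes lie outside $Z$. None of its edges or inner nodes belongs to $K$.

Replace each such segment by the corresponding path. This gives an $st$-walk of $F$ of length at most $L$. Any $st$-path contained in this walk can be taken as $\hat P$. □

By the claim, $k$ disjoint $L$-st-paths of $E\setminus T$ would give $k$ $L$-st-paths of $F$, no two of which share a resource in $K$. This contradicts the choice of $K$. Hence (3) is valid.

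The bound on the width was noted above. Finally, there are at most $2^n$ choices for $Z$, at most $2^{\zeta n}$ for $J$, and at most $L^{\zeta n}$ for the labels. ■

A system of $k$ $L$-st-paths uses fewer than $kL$ nodes outside $Z$. So the validity of (3) depends only on $Z$, $J$, and the sizes of the label classes truncated at $kL$. For fixed $k$ and $L$, Theorem 2 therefore gives a finite list of patterns that works for all $n$, as [9] does for $k=2$ and $L=4$.

## 3. LOWER BOUNDS FOR THE NODE AND EDGE THPP

Both lower bounds come from one kind of graph. Let $H$ be a simple graph containing $s$, $t$, and $2m$ further distinct nodes $p_1,\dots,p_m,q_1,\dots,q_m$, called *ports*. An *extension* of $H$ is obtained by adding new nodes, called *hubs*, each adjacent to an arbitrary set of ports and to no other node. A hub is *matched* if it is adjacent to both $p_i$ and $q_i$ for some $i$.

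We call $H$ a *$(k,L)$-selector of order $m$* if

* **(S1)** every extension with a matched hub contains $k$ node-disjoint $L$-st-paths;
* **(S2)** every extension containing $k$ edge-disjoint $L$-st-paths has a matched hub.

In both versions, an extension of a selector is thus feasible if and only if it has a matched hub.

**Lemma 3.** *Suppose there is a $(k,L)$-selector of even order $m$ with $n_0$ nodes. Then the following hold in both versions.*

*(a) For $n=n_0+2^m$, there is an infeasible set $F$ such that every valid inequality violated by $x^F$ has width at least $2^m$. Hence $w_k(L)\ge2^m$.*

*(b) For every $n>n_0$, $\log r_k(n,L)\ge m(n-n_0)/2$.*

**Proof.** (a) For each $S\subseteq\{1,\dots,m\}$, add a hub $z_S$ adjacent to the ports $p_i$ with $i\in S$ and the ports $q_i$ with $i\notin S$. No hub is matched, so the edge set $F$ of this extension is infeasible.

Let $ax\ge b$ be a valid inequality of width less than $2^m$. Two distinct hubs $z_S,z_{S'}$ lie in the same class of its partition, and we may assume that there is an $i\in S\setminus S'$. Obtain $F'$ from $F$ by replacing the edge $z_Sp_i$ by $z_{S'}p_i$. Now $z_{S'}$ is matched, so $F'$ is feasible. The two exchanged edges have the same coefficient, and therefore $ax^F=ax^{F'}\ge b$.

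(b) We construct a hiding set in the sense of [12]. Let $W$ be a set of $n-n_0$ hubs, and let $I=W\times\{1,\dots,m\}$. For $R,R'\subseteq I$, put

$$F(R,R')=E(H)\cup\{zp_i:(z,i)\in R\}\cup\{zq_i:(z,i)\in I\setminus R'\}.$$

This set is feasible if and only if $R\not\subseteq R'$. Moreover,

$$x^{F(R,R)}+x^{F(R',R')}=x^{F(R,R')}+x^{F(R',R)}.$$

Let $R\ne R'$ both have size $j=|I|/2$. The two sets on the left are infeasible, and the two on the right are feasible. Hence no valid inequality cuts off both sets on the left. A formulation therefore has at least $\binom{2j}{j}\ge2^j$ inequalities. ■

We now construct selectors of exponential order. The idea is that a long path descends a binary tree from $s$ and climbs a second tree to $t$. A short path must stay out of its way, and can do so only if the two leaves agree.

**Theorem 4.** *Let $d\ge1$ and $L\ge121d^2$ be integers. There is a $(2,L)$-selector of order $2^d$ with at most $200\,d\,2^d+2L$ nodes.*

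**Proof.** We index the construction by the binary words of length at most $d$. The empty word is $\varepsilon$, and the words of length $d$ are *leaves*. A word $v$ that is not a leaf has the *children* $v0$ and $v1$. For a nonempty word $u$, let $\bar u$ be the word obtained by changing its last letter.

For each nonempty word $u$, take three edges $e_u,f_u,g_u$, called *contacts*. All contacts are node-disjoint, and each has a designated first and second end. A *switch* consists of two nodes, its first and second *poles*, and two *branches* between them that share only the poles. The *branch on a contact* is a path of length 3 having that contact as its middle edge.

We define a graph $\Lambda_v$ with two terminals $\alpha_v,\omega_v$, starting from the leaves. If $v$ is a leaf, $\Lambda_v$ is the single edge $\alpha_v\omega_v$. Otherwise, for each of the two children $u$ of $v$, form two switches with new poles.

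* The *gate of $u$* has the branch on $e_u$ as one branch. Its other branch, the *detour*, consists of an edge from the first pole to $\alpha_u$, the graph $\Lambda_u$, and an edge from $\omega_u$ to the second pole.
* The *test of $u$* has the branch on $f_u$ and the branch on $g_{\bar u}$.

Arrange these four switches in any order, and join the second pole of each to the first pole of the next by an edge. The resulting chain is $\Lambda_v$. Its first and last poles are $\alpha_v$ and $\omega_v$.

Put $M=14d+3$. A *track* is a path of length $M$ whose inner nodes are new. Add nodes $p_v,q_v$ for every word $v$. For each child $u$ of each word $v$, add five tracks as follows, where a double arrow is a track and each contact is traversed from its first end to its second:

$$p_v\Longrightarrow f_u\Longrightarrow e_u\Longrightarrow p_u,\qquad\qquad q_v\Longrightarrow g_u\Longrightarrow q_u. \tag{4}$$

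Finally, add $s$ and $t$, together with

* a path of length $L-14d-2$ from $s$ to $\alpha_\varepsilon$, and the edge $\omega_\varepsilon t$;
* a path of length $\ell=L-2-(5d+1)M-3d$ from $s$ to $p_\varepsilon$, and a track from $q_\varepsilon$ to $t$.

The inner nodes of these paths are new. Note that $\ell=L-(70d^2+32d+5)\ge1$. This completes the graph $H$. Its ports are the nodes $p_u,q_u$ for the $2^d$ leaves $u$.

There are fewer than $2^{d+1}$ words. Each accounts for at most eight poles or leaf terminals, six contact ends, two nodes $p_v,q_v$, and five tracks. This makes at most $16+5(M-1)\le96d$ nodes per word. At most $2L$ nodes remain, so $H$ has the stated size. In every extension, $s$ and $t$ have degree 2, and all nodes other than ports and hubs have degree at most 3.

For a word $v$, let $P_v$ be the path that goes from $s$ to $p_\varepsilon$ and then to $p_v$, following the first route in (4) for the successive prefixes of $v$. Define $Q_v$ from $t$ to $q_v$ in the same way, using the second route. For a leaf $u$,

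$$|P_u|+|Q_u|=\ell+d(3M+2)+M+d(2M+1)=L-2. \tag{5}$$

**Claim 1.** The graph $H$ satisfies (S1).

**Proof.** Let a hub $z$ be adjacent to $p_u$ and $q_u$. By (5), the paths $P_u$ and $Q_u$ form, with $p_uz$ and $zq_u$, an $st$-path $B$ of length $L$. Its nodes in $\Lambda_\varepsilon$ are the ends of the contacts $e_y,f_y,g_y$, where $y$ runs over the nonempty prefixes of $u$.

For each prefix $v$ of $u$, we define an $\alpha_v\omega_v$-path $A_v$ in $\Lambda_v$. Let $A_u$ be the edge $\Lambda_u$. If $v\neq u$, let $y$ be the child of $v$ that is a prefix of $u$. The path $A_v$ takes the detour in the gate of $y$, where it follows $A_y$. In the other three switches, it takes the branches on $e_{\bar y}$, $f_{\bar y}$, and $g_{\bar y}$. Then $|A_v|=|A_y|+2+9+3$, so $|A_\varepsilon|=14d+1$.

The path $A_\varepsilon$ has no node in common with $B$. Extending it to $s$ and $t$ gives a second $st$-path of length $L$, node-disjoint from $B$. □

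To prove (S2), consider two edge-disjoint $L$-st-paths in an extension of $H$. Since $s$ has degree 2, one of them begins with the path from $s$ to $\alpha_\varepsilon$. Call it $A$, and call the other one $B$. We say that $A$ *crosses* $\Lambda_v$ if it contains an $\alpha_v\omega_v$-path of $\Lambda_v$. A word $v$ is *selected* if $A$ crosses $\Lambda_v$, and $B$ begins with $P_v$ and ends with the reverse of $Q_v$.

**Claim 2.** The word $\varepsilon$ is selected, and $B$ contains no inner node of $A$.

**Proof.** After $\alpha_\varepsilon$, the path $A$ has at most $14d+2<M$ edges. An $st$-path that uses one edge of a track uses the whole track, so $A$ uses no track edge. Hence $A$ crosses $\Lambda_\varepsilon$ and ends with $\omega_\varepsilon t$. The path $B$ must use the other edge at $s$ and the other edge at $t$, so $\varepsilon$ is selected.

A common inner node of two edge-disjoint paths has degree at least 4, whereas all inner nodes of $A$ have degree at most 3. □

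**Claim 3.** If a selected word $v$ is not a leaf, then one of its children is selected.

**Proof.** Since $A$ crosses $\Lambda_v$, it contains the poles of the four switches forming the chain $\Lambda_v$, and it passes through one branch of each. By Claim 2, $B$ avoids these poles. So whenever $B$ arrives along a track at a contact of a child of $v$, it must traverse that contact and leave along the track at its other end.

After $p_v$, the path $B$ takes the track to $f_u$ for some child $u$ of $v$. It is then forced through $f_u$ and $e_u$ to $p_u$. Hence $B$ begins with $P_u$. Reading $B$ backwards from $q_v$, we find in the same way that it ends with the reverse of $Q_{u'}$ for some child $u'$. In particular, it uses $g_{u'}$.

As $B$ uses $f_u$, the path $A$ must use $g_{\bar u}$ in the test of $u$. Therefore $u'\ne\bar u$, that is, $u'=u$. As $B$ uses $e_u$, the path $A$ must take the detour in the gate of $u$, and so it crosses $\Lambda_u$. Thus $u$ is selected. □

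By Claims 2 and 3, some leaf $u$ is selected. By (5), the part of $B$ from $p_u$ to $q_u$ has at most two edges. Apart from its predecessor on $P_u$, all neighbors of $p_u$ are hubs. This part of $B$ is therefore $(p_u,z,q_u)$ for some hub $z$, and $z$ is matched. This proves (S2). ■

We can now state the main result.

**Theorem 5.** *Let $L\ge121$. For both the node THPP and the edge THPP,*

$$w_2(L)\ge2^{2^{\lfloor\sqrt L/11\rfloor}}.$$

*Moreover, if $n\ge\max\{1600,8L\}$, then*

$$\log r_2(n,L)\ge\frac n8\,\min\Big\{2^{\sqrt L/11},\ \frac{n}{800\log n}\Big\}.$$

**Proof.** The first bound follows from Lemma 3(a) and Theorem 4 with $d=\lfloor\sqrt L/11\rfloor$.

For the second, let $d$ be the largest integer with $d\le\sqrt L/11$ and $800\,d\,2^d\le n$. Then $d\ge1$, and the selector of Theorem 4 has at most $n/2$ nodes. Lemma 3(b) gives $\log r_2(n,L)\ge n2^{d+1}/8$. By the maximality of $d$, either $d+1>\sqrt L/11$ or $2^{d+1}>n/(800(d+1))$. Since $d+1\le\log n$, the bound follows. ■

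The width bound concerns the correctness of the integer program. Give cost 0 to the edges of the set $F$ in Lemma 3(a), and cost 1 to all other edges. The integer program containing *all* valid inequalities of width less than $2^m$ then has value 0, although every feasible network has positive cost.

## 4. EXTENSIONS

The square root in Theorem 5 arises because each of the $d$ levels needs tracks of length proportional to $d$. With three paths, a constant length per level is enough. Two paths enclose the third, and they must exchange sides at a place where all three are next to each other.

**Theorem 6.** *Let $k\ge3$, $d\ge1$, and $L\ge16d+9$ be integers. There is a $(k,L)$-selector of order $2^d$ with at most $200\cdot2^d+kL$ nodes.*

**Proof.** We first define a graph $D$ with layers $X_0,\dots,X_{4d}$. The nodes of each layer are identified with integers, called *positions*. Let $X_0=\{-2,0,2\}$. For $j<4d$, a position $y\in X_j$ is joined to two positions of the next layer. These are $2y-1$ and $2y+1$ if $j$ is a multiple of 4, and $y-1$ and $y+1$ otherwise. The layer $X_{j+1}$ consists of all positions obtained in this way. All positions in $X_j$ have the parity of $j$.

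A path of $D$ is *forward* if it has exactly one node in each layer. Put

$$\Gamma=\{c\in\mathbb Z:\ c\equiv2 \pmod 4,\ |c|<2^{d+1}\},$$

so that $|\Gamma|=2^d$.

**Claim 1.** Node-disjoint forward paths appear in the same order in every layer. For each $c\in\Gamma$, there are three node-disjoint forward paths ending at $c-2$, $c$, and $c+2$.

**Proof.** If $y<y'$ lie in one layer, then $y'\ge y+2$. So every successor of $y$ is at most every successor of $y'$. This proves the first statement.

Suppose that three paths occupy $(c-2,c,c+2)$ in layer $4i$, where $i<d$. They can move to $(2c-3,2c+1,2c+3)$, and then to $(2c-2,2c,2c+2)$. Two common steps in either direction bring the center of this triple to $2c-2$ or to $2c+2$. Starting from $c=0$, the centers obtained after $d$ rounds are exactly the elements of $\Gamma$. □

Take a second copy $D'$ of $D$, with its layers in reverse order, so that the copy of $X_j$ is layer $8d+1-j$. Join each position $y\equiv0\pmod4$ of layer $4d$ to the positions $y-4$ and $y+4$ of layer $4d+1$, whenever these exist. Call these the *middle edges*.

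Now replace every node by an edge, whose ends are its *entry* and its *exit*. Edges from the preceding layer are attached to the entry, and edges to the following layer are attached to the exit. In layer $j$, give the entries *level* $2j$ and the exits level $2j+1$. The levels range from $0$ to $16d+3$, and every edge joins consecutive levels. For $c\in\Gamma$, let $p_c$ be the exit of position $c$ in layer $4d$, and let $q_c$ be the entry of position $c$ in layer $4d+1$. These are the ports.

Put $\ell=L-16d-9$. Join $s$ to the three entries of the first layer, and $t$ to the three exits of the last layer, by new paths with the following lengths.

| Position | $-2$ | $0$ | $2$ |
|---|---|---|---|
| Path from $s$ | $\ell+1$ | $\ell+3$ | $\ell+5$ |
| Path to $t$ | $1$ | $2$ | $5$ |

Finally, add $k-3$ further $st$-paths of length 2, with new inner nodes. This is the graph $H$.

By induction on $i$, the positions in layers $4i-3,\dots,4i$ of $D$ have absolute value at most $6\cdot2^i-4$. By parity, each of these layers has at most $6\cdot2^i$ nodes, so $D$ has at most $48\cdot2^d$ nodes. Thus $H$ has at most $192\cdot2^d+3\ell+k+10\le200\cdot2^d+kL$ nodes.

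To prove (S1), let a hub be adjacent to $p_c$ and $q_c$. Take the three paths of Claim 1 in $D$, and their copies in $D'$. Join $c-2$ to $c+2$, and $c+2$ to $c-2$, by middle edges. Join the two central paths through the hub. After extension to $s$ and $t$, these are three node-disjoint paths, each of length $L$. The $k-3$ added paths complete the system.

To prove (S2), consider $k$ edge-disjoint $L$-st-paths in an extension. Since $s$ has degree $k$, three of them enter the first layer. Let $A$, $B$, $C$ be those entering at positions $-2$, $0$, $2$, respectively.

**Claim 2.** The paths $A,B,C$ leave the last layer at positions $2,0,-2$, respectively. None of them traverses an edge from a higher level to a lower one. The paths $A$ and $C$ use no hub, and $B$ can use a hub only to pass from a port $p_c$ to a port $q_{c'}$.

**Proof.** Define the *excess* of a subpath as its length minus its gain in level. An edge has excess 0 when traversed upwards, and excess 2 when traversed downwards. A passage through a hub has excess 1 if it goes from some $p_c$ to some $q_{c'}$, and excess at least 2 otherwise.

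Each of the three paths thus needs at least $16d+3$ edges between its access path from $s$ and its access path to $t$. These two access paths have total length at most $\ell+6$. It follows that $C$ ends with the path of length 1. Then $B$ must end with the path of length 2, and $A$ with the path of length 5. Between their access paths, $A$ and $C$ have excess 0, and $B$ has excess at most 1. The claim follows. □

By Claim 2, each of the three paths traverses exactly one entry–exit edge in each layer. Since they are edge-disjoint, they occupy distinct positions in every layer. Let $y_A,y_B,y_C$ be their positions in layer $4d$, and $y'_A,y'_B,y'_C$ their positions in layer $4d+1$. Claim 1, applied to $D$ and to $D'$, gives

$$y_A<y_B<y_C,\qquad y'_C<y'_B<y'_A.$$

The paths $A$ and $C$ use middle edges, so $y_A,y_C,y'_A,y'_C$ are multiples of 4. Hence

$$8\le(y_C-y_A)+(y'_A-y'_C)=(y'_A-y_A)+(y_C-y'_C)\le8.$$

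Equality gives $y_C=y'_A=y_A+4$ and $y'_C=y_A$. As $y_B$ and $y'_B$ are even, both equal $c=y_A+2$. Position $c$ has no middle edge. So $B$ passes through a hub adjacent to $p_c$ and $q_c$, which proves (S2). ■

**Theorem 7.** *Let $k\ge3$ and $L\ge25$. In both versions,*

$$w_k(L)\ge2^{2^{\lfloor(L-9)/16\rfloor}}.$$

*Moreover, if $n\ge\max\{1600,4kL\}$, then*

$$\log r_k(n,L)\ge\frac n8\,\min\Big\{2^{(L-9)/16},\ \frac n{800}\Big\}.$$

**Proof.** The first bound follows from Lemma 3(a) and Theorem 6 with $d=\lfloor(L-9)/16\rfloor$.

For the second, let $d$ be the largest integer with $16d+9\le L$ and $800\cdot2^d\le n$. Then $d\ge1$, and the selector of Theorem 6 has at most $n/2$ nodes. Lemma 3(b) gives $\log r_k(n,L)\ge n2^{d+1}/8$. By the maximality of $d$, either $d+1>(L-9)/16$ or $2^{d+1}>n/800$. ■

For fixed $k$, we have $\zeta=2^{O(L)}$, so Theorems 2, 5, and 7 give (1). The inequalities $x(E\setminus F)\ge1$, one for each infeasible $F$, show that $r_k(n,L)\le2^{\binom n2}$. Together with Theorems 5 and 7, this gives (2).

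For fixed $k\ge3$, the logarithmic hop limit in (2) has the smallest possible order. Indeed, if $L=o(\log n)$, then Theorem 2 gives $\log r_k(n,L)\le n^{1+o(1)}$.

## 5. CONCLUDING REMARKS

We have shown that, on simple graphs, the THPP can be formulated for each $L$ by finitely many patterns of partition inequalities. We have also shown that some of these patterns must have $2^{2^{\Omega(\sqrt L)}}$ classes. A unified framework of the kind suggested in [9] therefore cannot use partitions with polynomially many, or even singly exponentially many, classes.

The proof of Lemma 3(a) does not depend on linearity. For any partition with fewer than $2^m$ classes, the infeasible set $F$ and the feasible set $F'$ have the same number of edges in every block $[V_i,V_j]$. Hence no condition on these numbers can distinguish them.

Our bounds do not exclude families of large width with a short implicit description, such as (3). Nor do they apply to formulations with additional variables, such as that of [3]. The constants have not been optimized, and the lower bounds give no information for small hop limits such as $L=5$.

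For fixed $k\ge3$, we have determined the order of $\log\log w_k(L)$. For two paths we have only placed it between $\Omega(\sqrt L)$ and $O(L)$, and closing this gap is the main question left open. By Lemma 3, a $(2,L)$-selector of order $2^{\Omega(L)}$ would close it.
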